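# An algorithm of nearly optimal bit complexity for minimum quadratic cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a flow problem on $M$ arcs with separable convex quadratic costs, finite bounds and integer data of at most $L$ bits. Let $D$ be the least common denominator of the optimal flow values on the arcs with strictly convex cost. It is shown that an exact optimal flow and optimal potentials can be computed in an expected number $\tilde O(M(L+\log D))$ of bit operations. A deterministic version costs an extra factor $M^{o(1)}$. The bound is $\tilde O(M^2L)$ in the worst case, and no algorithm which writes the flows as fractions can improve on this by more than polylogarithmic factors. The method is a scaling technique in which every arc has its own scale. It reduces the problem to linear cost flow problems with small data, for which fast algorithms are known. When all costs are strictly convex, the arcs at their bounds can be identified in expected time $\tilde O(M^2L)$ with only $\tilde O(ML)$ bits of storage.

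**Keywords:** Network flows, quadratic programming, scaling, bit complexity, exact rational solutions

## 1. Introduction

Flows with separable quadratic costs describe resistive circuits with limits on the currents, least squares adjustments of a matrix to prescribed margins, and projections onto flow polyhedra. With integer data the optimum is rational, but its components can be far longer than the data. On a graph with $N$ nodes and $M$ arcs, and with $L$-bit data, they can have of the order of $ML$ bits each. The cost of an exact algorithm therefore depends on the length of its operands as well as on its number of operations.

Polynomial solvability follows from Kozlov, Tarasov and Khachian (1979). Minoux (1984) obtained a network algorithm by extending the scaling technique of Edmonds and Karp (1972). It reaches the exact optimum in $\tilde O(M^2N^2L)$ arithmetic operations on numbers of $\tilde O(ML)$ bits, where $\tilde O$ omits polylogarithmic factors. Later work has taken several directions:

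- Hochbaum and Shanthikumar (1990) and Karzanov and McCormick (1997) treated general separable convex costs.
- Végh (2016) gave a strongly polynomial algorithm for quadratic costs, with $O(M^4\log M)$ operations on long rational numbers. Cui, Li and Miao (2026) extended strong polynomiality to constraint matrices with small integer entries.
- Chen et al. (2022) and van den Brand et al. (2023) solved convex cost flow problems in time $M^{1+o(1)}$, provided that the data and the accuracy have polylogarithmic length. This accuracy is in general too low to determine the exact optimum. For linear costs and long data their bound is $M^{1+o(1)}L^2$. Wice (2026) obtained expected time $\tilde O(M)$ for linear costs and polynomially bounded data.
- Iterative refinement has been used to solve linear and quadratic programs to high accuracy with a solver of limited precision (Weber, Sager and Gleixner, 2019; Gleixner and Steffy, 2020).

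To our knowledge, no published bound for the exact quadratic problem matches the length of its solution. The purpose of this paper is to prove such a bound. For integer data, finite bounds and nonnegative quadratic coefficients, we compute an exact optimum in an expected number

$$\tilde O\big(M(L+\log D)\big)$$

of bit operations, where $D$ is its least common denominator (Theorem 2). Up to polylogarithmic factors, this is the space needed to write $M$ numerators over $D$ in fields of equal width. The value of $D$ need not be known in advance. The worst case is $\tilde O(M^2L)$, and Section 6 shows that the output can be this long. A feasible flow of accuracy $\varepsilon$ is obtained in $\tilde O(M(L+\log(1/\varepsilon)))$ expected bit operations (Theorem 1).

The main difficulty is to make the dependence on $L$ linear. Scaling needs at least of the order of $L$ phases, so a phase cannot afford even one operation per arc on $L$-bit numbers. We give each arc a flow scale and a tension scale, whose product $\mu$ is the same for all arcs. Arcs with very different scales hardly interact, so $\mu$ can be halved by solving flow problems with small data. Moreover, $k$ successive halvings depend only on $O(k+\log M)$ leading bits per arc, so they can be organized recursively.

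Several ingredients are borrowed. The description by diodes and resistors is due to Dennis (1959), and the parameter $\mu$ is that of path following methods (Monteiro and Adler, 1989). Grouping variables by scale comes from Vavasis and Ye (1996), and the contraction and fixing of arcs from Tardos (1985) and Orlin (1993). The recursion on leading bits follows the fast Euclidean algorithm (Schönhage, 1971). The final use of continued fractions is as in Minoux (1984), and the digit-by-digit scheme of Theorem 3 is in the manner of Dixon (1982) and of iterative refinement.

## 2. Quadratic cost flows, diodes and resistors

Let $G=[X,U]$ have $N$ nodes, none isolated, and $M\ge2$ arcs. Let $A$ be its incidence matrix. A *flow* is a vector $\varphi$ with $A\varphi=0$. Potentials $\pi$ define the *tension* $\theta_u=\pi_j-\pi_i$ on each arc $u=(i,j)$. Flows are orthogonal to tensions. Every flow is a sum of flows on elementary cycles that agree with it in sign, called *conformal* cycles. The problem is

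$$\text{(P)}\qquad\text{minimize }\ \gamma(\varphi)=\sum_{u\in U}\Big(\tfrac12w_u\varphi_u^2+a_u\varphi_u\Big)\quad\text{subject to }\ A\varphi=0,\ \ b\le\varphi\le c .$$

The data are integers of absolute value at most $2^L$, with $L\ge1$, $w\ge0$ and $b\le c$. We put $W=\max\{1,\max_u w_u\}$. Supplies and demands are represented by arcs with $b_u=c_u$. Costs of the form $\frac12w_u(\varphi_u-\bar\varphi_u)^2$ are covered by doubling $L$.

An arc is *quadratic* if $w_u>0$. By strict convexity, all optimal flows take the same value $\varphi_u^*$ on such an arc. We let $D$ be the least common denominator of these values, with $D=1$ if there are none.

The *reduced cost* of $u$ is $\rho_u=w_u\varphi_u+a_u-\theta_u$. A feasible flow is optimal if and only if, for some potentials, every arc is *in kilter*:

$$\varphi_u>b_u\ \Rightarrow\ \rho_u\le0,\qquad \varphi_u<c_u\ \Rightarrow\ \rho_u\ge0. \tag{1}$$

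Let $(\mathrm P_\lambda)$ be the problem obtained by multiplying $a,b,c$ by $\lambda>0$. This multiplies optimal flows and potentials by $\lambda$, and costs by $\lambda^2$.

In Section 5 each arc will be replaced by a path of simpler elements. We therefore consider a graph $\Gamma$ with $m=O(M)$ arcs, each of which is a *diode* or a *resistor*. Let $H$ be the power of 2 with $64m\le H<128m$.

A *state* $S$ gives two numbers $x_u,y_u$ to each diode, and two numbers $w_u>0$, $e_u$ to each resistor. A *pair* is any $z=(\xi,\eta)\in\mathbb R^m\times\mathbb R^m$. It is a *move* if $\xi$ is a flow and $\eta$ is a tension of $\Gamma$. The state $S+z$ is defined, omitting arc indices, by

$$x'=x+\xi,\qquad y'=y-\eta,\qquad w'=w,\qquad e'=e+w\xi-\eta .$$

Throughout, $\mu$ is a power of 2, possibly with negative exponent. The *deviation* $\operatorname{dev}_\mu(S)$ is the largest of the numbers

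$$|xy/\mu-1|\ \ \text{(diodes)},\qquad |e|/\sqrt{\mu w}\ \ \text{(resistors)}.$$

It is taken to be infinite if some $x\le0$. The state is *$\mu$-centred* if its deviation is at most $1/2$.

In a $\mu$-centred state each arc has two *radii*, $r$ and $s=\mu/r$. Here $r$ is the power of 2 such that $r\le x<2r$ for a diode, or $r\le\sqrt{\mu/w}<2r$ for a resistor. It follows that

$$0<y\le\tfrac32s,\qquad \frac{s}{4r}<w\le\frac sr,\qquad \frac s2<\sqrt{\mu w}\le s,\qquad |e|\le\frac s2 .$$

Pairs are measured by the norm

$$\|z\|=\max_u\max\{|\xi_u|/r_u,\ |\eta_u|/s_u\}.$$

We store the exponents of the radii together with the *normalized entries* $x/r$, $y/s$, $e/s$, $wr/s$, $\xi/r$ and $\eta/s$. A state or pair has *length* $\ell$ if these entries are multiples of $2^{-\ell}$. Two states are *within $\delta$* of each other if their entries, normalized by the same radii, differ by at most $\delta$.

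The first property is a standard estimate for points near the central path.

**Property 1.** *Let $S$ be $\mu$-centred, and let $S+z$ be $\mu'$-centred with $\mu'\le\mu$.*

(i) *If $z$ is a move, then $\|z\|\le12m$, and each diode satisfies $x'\le6mx$ and $y'\le3m\mu/x$.*

(ii) *If $\|z\|\le13m$, the radii of $S+z$ at $\mu'$ satisfy $r'\le Hr$ and $s'\le Hs$.*

**Proof.** (i) On a diode, $\xi\eta=(x'-x)(y-y')\ge x'y+xy'-3\mu$. On a resistor, $\eta=w\xi+e-e'$ with $|e-e'|\le\sqrt{\mu w}$, so $\xi\eta\ge\frac12w\xi^2-\frac12\mu$. Since $\sum\xi_u\eta_u=0$,

$$\sum_{\text{diodes}}(x'y+xy')+\tfrac12\sum_{\text{resistors}}w\xi^2\le3m\mu .$$

All terms are nonnegative and $y\ge\mu/(2x)$, which gives the bounds on $x'$ and $y'$. On a diode we then have $|\xi|\le\max(x,x')\le12mr$ and $|\eta|\le\max(y,y')\le3ms$. On a resistor, $|\xi|\le2\sqrt{6m}\,r$ and $|\eta|\le(\sqrt{6m}+1)s$.

(ii) On a diode, $r'\le x'\le(2+13m)r$ and $s'<2\mu'/x'\le4y'\le(6+52m)s$. On a resistor, $r'\le r$ and $s'<2\sqrt{\mu'w}\le2s$. □

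The second property says that dividing $\mu$ by $2^k$ involves only $k+O(\log m)$ bits of the state.

**Property 2.** *Let $S$ be $\mu$-centred, and let $\mu'=2^{-k}\mu$ with $k\ge0$. Let $z$ be a pair such that $\|z\|\le H^2$ and $S+z$ is $\mu'$-centred. Suppose that $\tilde S$ is within $\delta$ of $S$, that $\|\tilde z-z\|\le\delta$, and that $H^32^k\delta\le1/4$. Then*

$$\operatorname{dev}_{\mu'}(\tilde S+\tilde z)\le\operatorname{dev}_{\mu'}(S+z)+H^32^k\delta .$$

**Proof.** Primes refer to $S+z$. On a diode, $x'\le2H^2r$ and $y'\le2H^2s$. Passing to $\tilde S+\tilde z$ changes these numbers by at most $2\delta r$ and $2\delta s$. Their product thus changes by at most $9H^2\delta\mu=9H^22^k\delta\mu'$. The first number stays positive, because $x'\ge\mu'/(2y')\ge2^{-k}r/(4H^2)>2\delta r$.

On a resistor, $e'$ changes by at most $(H^2+4)\delta s\le2H^2\delta s$. Also $\tilde w\ge(1-4\delta)w$ and $\sqrt{\mu'w}\ge2^{-k}s/2$. If $d\le1/2$ is the old deviation of this arc, the new one is at most

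$$(1+4\delta)(d+4H^22^k\delta)\le d+9H^22^k\delta .$$

The result follows since $H\ge9$. □

## 3. Piecewise linear cost functions and small flow problems

We count bit operations on a random access machine. The notation $\tilde O$ omits powers of the logarithms of $M$ and of the bit lengths involved. Products, quotients, greatest common divisors and continued fraction approximations of $\ell$-bit numbers cost $\tilde O(\ell)$ (von zur Gathen and Gerhard, 2013).

A *small problem* is a linear minimum cost flow problem with $O(M\log M)$ arcs, whose capacities, costs and demands are integers bounded by $M^{O(1)}$. Let $F\ge M$ bound the cost of finding an integer optimum of a small problem. Either of two known results may be used.

- A randomized algorithm, whose answer is always correct, solves a problem of $\nu$ nodes and arcs with integer data bounded by $Z$ in expected time $O(\nu\log^{O(1)}(\nu+Z))$ (Wice, 2026, Theorem 2.1). This gives $F=\tilde O(M)$ in expectation.
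- A deterministic algorithm solves the same problem in time $\nu^{1+o(1)}\log^2Z$ (van den Brand et al., 2023, Theorem 1.1). This gives $F=M^{1+o(1)}$.

Our bounds are stated in terms of $F$. Apart from this subroutine, the algorithms are deterministic.

The next property rests on a halving argument of the kind used in iterative refinement (cf. Adil et al., 2019).

**Property 3.** *Consider a graph with $O(M)$ arcs and an integer $Z=M^{O(1)}$. Let each arc have a convex cost $h_u$ on $[-Z,Z]$ which is linear between consecutive integers. Suppose that the slopes are integers bounded by $M^{O(1)}$, each computable in time $\tilde O(1)$. Then an integer flow of minimum cost in the box $[-Z,Z]$ is found in $\tilde O(F)$ bit operations.*

**Proof.** Start from the flow $t=0$. Given an integer flow $t$ in the box, define $\hat h_u(v)$ for $0\le v\le Z-t_u$ as follows. Put $\hat h_u(0)=0$, and use the breakpoints $0,1,2,4,\dots$, cut off at $Z-t_u$. On each piece, give $\hat h_u$ the largest slope that $h_u(t_u+\cdot)$ has on that piece. Proceed symmetrically for $v<0$.

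Then $\hat h_u$ is convex and has $O(\log M)$ pieces. Its slope at $v>0$ lies between the slopes of $h_u$ at $t_u+v$ and at $t_u+2v$, whenever these are defined, and similarly for $v<0$. By integration,

$$h_u(t_u+v)-h_u(t_u)\le\hat h_u(v),\qquad \hat h_u(v/2)\le\tfrac12\big(h_u(t_u+v)-h_u(t_u)\big).$$

Minimizing $\sum\hat h_u(v_u)$ over flows $v$ is a small problem, with one arc per piece. Let $t^*$ be optimal. Comparison with $v=(t^*-t)/2$ shows that adding an integer minimizer to $t$ at least halves the optimality gap. The gap is an integer, initially at most $M^{O(1)}$. It therefore vanishes after $O(\log M)$ repetitions. □

**Property 4.** *Let $\varphi$ be a flow on a graph with at most $n$ arcs, where $2\le n=O(M)$. One small problem yields an integer flow $\psi$ with $\lfloor\varphi\rfloor\le\psi\le\lceil\varphi\rceil$, such that $\psi_u=k_u$ whenever $\varphi_u$ is at distance less than $1/n$ from an integer $k_u$.*

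**Proof.** The flows between $\lfloor\varphi\rfloor$ and $\lceil\varphi\rceil$ form a polytope with integer vertices. The sum of $|\psi_u-k_u|$ over the arcs concerned is affine on this polytope and is less than 1 at $\varphi$. Hence it vanishes at some vertex. After subtracting $\lfloor\varphi\rfloor$, its minimization is a problem with capacities 0 or 1 and demands at most $n$. □

## 4. Approximate solution by successive halvings

Fix a centred state and a power of two $R>1$. The *layer* $U_j$ is the set of arcs with $R^j\le r_u<R^{j+1}$. For each nonempty $U_j$, the *window* $\Gamma_j$ is obtained from $\Gamma$ by contracting the layers of index at least $j+2$ and deleting those of index at most $j-2$.

Each arc belongs to at most three windows. All windows, without their isolated nodes, are built in $\tilde O(m)$ operations by one sweep in decreasing order of $r$ with a union–find structure. Within a window the radii differ by a factor less than $R^3$, so fixed point arithmetic can be used there.

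Rounded pairs are not exact moves, and their errors must be repaired. Let $T$ be a spanning forest of $\Gamma$ of maximum weight for the weights $r_u$. For a pair $z$, let $\Pi z$ be the unique move whose flow equals $\xi$ outside $T$ and whose tension equals $\eta$ on $T$. The map $\Pi$ is linear and fixes every move.

**Lemma 1.** *We have $\|\Pi z\|\le m\|z\|$. If $z$ has length $\ell$ and $\|z\|\le H^2$, then a pair of length $\ell'+1$ at distance at most $2^{-\ell'}$ from $\Pi z$ can be computed in $\tilde O(m(\ell+\ell'+1))$ bit operations.*

**Proof.** Suppose that $t\in T$ lies on the fundamental cycle of $v\notin T$. Then $r_v\le r_t$, and so $s_t\le s_v$. The flow of $\Pi z$ on $t$ is a signed sum of the $\xi_v$ over such arcs $v$. Its tension on $v$ is a signed sum of the $\eta_t$ over such arcs $t$. This proves the first claim.

Take $R=2^{\ell'+1}H^3$. For every $i$, the arcs of $T$ in layers of index at least $i$ form a spanning forest of these layers. Hence $T$ induces a spanning forest of each window. The fundamental cycles of the window are those of $\Gamma$, with the contracted arcs removed.

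Compute the projection exactly in each window. This takes a linear number of additions on numbers of $O(\ell+\log R)$ bits. For $u\in U_j$, keep the values found in $\Gamma_j$.

The flow on an arc $t\in T\cap U_j$ then lacks only the terms $\xi_v$ of deleted arcs, each at most $H^2r_t/R$ in absolute value. The tension on an arc $v\in U_j\setminus T$ lacks only the terms $\eta_t$ of contracted arcs, each at most $H^2s_v/R$. The error in norm is at most $mH^2/R\le2^{-\ell'-1}$. Rounding to length $\ell'+1$ adds at most the same amount. □

The next lemma carries out one halving. Its cost does not depend on the spread of the radii.

**Lemma 2.** *Let $S$ be $\mu$-centred. There is a move $z^*$ with $\operatorname{dev}_{\mu/2}(S+z^*)=0$. If $S$ has length $O(\log m)$, then a pair of length $O(\log m)$ at distance at most $H^{-7}$ from $z^*$ can be computed in $\tilde O(F)$ bit operations.*

**Proof.** *(a) The target.* Consider the function

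$$\sum_{\text{diodes}}\Big(y\xi-\frac\mu2\ln(x+\xi)\Big)+\sum_{\text{resistors}}\Big(e\xi+\frac12w\xi^2\Big).$$

Each term is convex and tends to $+\infty$ at both ends of its domain. The function therefore has a minimizer $\xi^*$ among flows, and its gradient $\eta^*$ at that point is a tension. This defines $z^*$.

By Property 1(i), each diode satisfies $r/H\le x+\xi^*\le Hr$. For the lower bound, use $x'=\mu/(2y')\ge x/(6m)$. On a diode, put $g_u(\xi)=y-\mu/(2(x+\xi))$ on this interval, and extend $g_u$ by its tangents outside it. On a resistor, put $g_u(\xi)=e+w\xi$. Then

$$\eta_u^*=g_u(\xi_u^*),\qquad |g_u(0)|\le s_u,\qquad H^{-3}\,\frac{s_u}{r_u}\le g_u'\le H^3\,\frac{s_u}{r_u}. \tag{2}$$

*(b) A sensitivity bound.* On $\Gamma$ or on a window, let $z$ and $z'$ be moves such that, for all $u$,

$$\eta_u=g_u(\xi_u),\qquad \eta_u'-\beta_u=g_u(\xi_u'-\alpha_u).$$

We claim that

$$|\xi_u'-\xi_u|\le2\sum_v|\alpha_v|+H^3\,\frac{r_u}{s_u}\sum_v|\beta_v| . \tag{3}$$

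The difference $(\dot\xi,\dot\eta)=z'-z$ satisfies $\dot\eta_u-\beta_u=\sigma_u(\dot\xi_u-\alpha_u)$, where the secant slopes $\sigma_u$ obey the bounds in (2). For fixed $\sigma>0$, this linear system is solved by exactly one move, which depends linearly on $(\alpha,\beta)$. It suffices to treat $\alpha$ and $\beta$ separately.

If $\beta=0$, the vector $\dot\xi-\alpha$ has the signs of a tension, so it contains no conformal cycle. It thus decomposes into paths, whose total value is at most $\sum|\alpha_v|$. Hence $|\dot\xi_u|\le2\sum|\alpha_v|$.

If $\alpha=0$ and $\dot\xi_u\ne0$, sum the equations along a conformal cycle of $\dot\xi$ through $u$. The tensions cancel, and $\sigma_u|\dot\xi_u|\le\sum|\beta_v|$. This proves (3).

*(c) Passing to windows.* Take $R=H^{27}$. By minimizing $\sum_u\int_0^{\xi_u}g_u$ over the flows of $\Gamma_j$, we get a move $z^j$ of $\Gamma_j$ with $\eta_u^j=g_u(\xi_u^j)$. Write $\tau_u=\xi_u^j/r_u$. By orthogonality and (2),

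$$0=\sum\xi_u^j\eta_u^j/\mu\ge\sum\big(H^{-3}\tau_u^2-|\tau_u|\big).$$

Hence $|\tau_u|\le H^3\sqrt m$, and $\|z^j\|\le H^7$.

Extend $z^j$ to a move of $\Gamma$ as follows.

- Give the deleted arcs zero flow, and restore conservation along a spanning forest of the contracted arcs.
- Give the contracted arcs zero tension, and use potentials that vanish at one node of each component of the contracted and reduced graph.

Each new value is a signed sum of distinct values of $z^j$. Thus $|\xi_v|\le H^8r_v$ on contracted arcs, and $|\eta_v|\le H^8s_v$ on deleted arcs.

Put $\beta_v=-g_v(\xi_v)$ on contracted arcs and $\alpha_v=-g_v^{-1}(\eta_v)$ on deleted arcs. Set all other $\alpha_v$ and $\beta_v$ to zero. By (2),

$$|\beta_v|\le H^{12}\mu R^{-j-2},\qquad|\alpha_v|\le H^{12}R^{j-1}.$$

For $u\in U_j$ we have $r_u\ge R^j$ and $s_u>\mu R^{-j-1}$. Applying (3) on $\Gamma$ gives

$$|\xi_u^j-\xi_u^*|\le H^{16}r_u/R\qquad(u\in U_j). \tag{4}$$

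*(d) Discretizing.* In $\Gamma_j$, use the flow unit $p=R^{j-2}$ and the tension unit $q=\mu R^{-j-3}$. On every arc of the window, $r_u/p$ and $s_u/q$ lie between $R$ and $R^4$. Let $h_u$ have slope $\lfloor g_u(ip)/q\rfloor$ on $[i,i+1]$, for each integer $i$.

The function $\sum h_u$ tends to $+\infty$ at infinity, so it has minimizers among the flows of $\Gamma_j$. Let $t$ be any of them. Some tension is a subgradient at $t$. After multiplication by $p$ and $q$ respectively, this flow and tension satisfy the hypothesis of (3), with $|\alpha_u|\le p$ and $|\beta_u|\le q$. Hence

$$|pt_u-\xi_u^j|\le H^4r_u/R. \tag{5}$$

In particular $|t_u|\le R^5$, so restricting the problem to this box does not change its minimizers. On the box the slopes are $m^{O(1)}$. Property 3, applied to the disjoint union of the windows, computes integer minimizers for all $j$.

For $u\in U_j$, output $\tilde\xi_u=pt_u$ and $\tilde\eta_u=q\lfloor g_u(\tilde\xi_u)/q\rfloor$. By (4) and (5), the normalized error in the flow is at most $2H^{-11}$. By (2), the normalized error in the tension is at most $2H^{-8}+1/R\le H^{-7}$. □

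We now combine halvings recursively. Put $\delta_k=2^{-4k}H^{-6}$.

**Algorithm 1.** The input is $(S,\mu,k)$, where $k\ge1$ is a power of 2.

(a) Let $\delta=\delta_{k/2}=2^{-2k}H^{-6}$. Round the normalized entries of $S$ to multiples of $\delta$, with $x$ rounded down and $w$ rounded up. Call the result $S_0$. Its radii are those of $S$.

(b) If $k=1$, let $\tilde z$ be the pair given by Lemma 2 for $S_0$, and go to (d).

(c) Let $\hat z_1$ be the output for $(S_0,\mu,k/2)$, and put $S_1=S_0+\hat z_1$. Let $\hat z_2$ be the output for $(S_1,2^{-k/2}\mu,k/2)$. Put $\tilde z=\hat z_1+\hat z_2$.

(d) By Lemma 1, with the radii of $S$, compute a pair $\hat z$ at distance at most $\delta_k$ from $\Pi\tilde z$. Return $\hat z$.

**Property 5.** *Suppose that $\operatorname{dev}_\mu(S)\le\frac14+\frac1{8k}$. Then there is a move $z$ such that*

$$\|\hat z-z\|\le\delta_k,\qquad \operatorname{dev}_{2^{-k}\mu}(S+z)\le\tfrac14-\tfrac1{8k}.$$

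*The output has length $O(k+\log m)$. Apart from reading $S$, the algorithm uses $\tilde O(Fk)$ bit operations.*

**Proof.** We use induction on $k$. Norms refer to the radii of $S$.

By Property 2 with zero pairs, $\operatorname{dev}_\mu(S_0)\le\frac14+\frac1{4k}$. This is the hypothesis needed in (b) or in the first call of (c).

We next find a move $z^\circ$ and a pair $z^\dagger$ such that $\|z^\dagger\|\le H^2$, $\|\tilde z\|\le H^2$ and

$$\|\tilde z-z^\circ\|\le2H\delta,\qquad\|z^\dagger-z^\circ\|\le\delta,\qquad\operatorname{dev}_{2^{-k}\mu}(S_0+z^\dagger)\le\tfrac14-\tfrac1{4k}. \tag{6}$$

For $k=1$, take $z^\circ=z^\dagger=z^*$. Lemma 2 and Property 1(i) give all the bounds.

For $k\ge2$, let $z_1$ be the move associated with $\hat z_1$ by the induction hypothesis. Then $\|z_1\|\le12m$ and $\|\hat z_1\|\le13m$. By Property 2,

$$\operatorname{dev}_{2^{-k/2}\mu}(S_1)\le\tfrac14-\tfrac1{4k}+H^32^{k/2}\delta\le\tfrac14 .$$

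The second call is therefore legitimate. Let $z_2$ be its move. By Property 1(ii), the norm of $S$ is at most $H$ times that of $S_1$. Thus $\|z_2\|\le12mH$ and $\|\hat z_2-z_2\|\le H\delta$. The choices $z^\circ=z_1+z_2$ and $z^\dagger=\hat z_1+z_2$ satisfy the required bounds, since $S_0+z^\dagger=S_1+z_2$.

Now put $z=\Pi\tilde z$. Since $\Pi z^\circ=z^\circ$, Lemma 1 and (6) give

$$\|z-z^\dagger\|\le2mH\delta+\delta\le H^2\delta .$$

Apply Property 2 to $S_0$ and $z^\dagger$, perturbed into $S$ and $z$. The deviation increases by at most $H^52^k\delta=2^{-k}/H\le1/(8k)$, as required.

It remains to count operations. The radii of $S_1$ satisfy $r's'=2^{-k/2}rs$. By Property 1(ii), $r'/r$ and $s'/s$ thus lie between $2^{-k/2}/H$ and $H$. All normalized numbers formed in the call therefore have $O(k+\log m)$ bits. Outside its recursive calls, a call costs $\tilde O(mk)$, and a call with $k=1$ costs $\tilde O(F)$. There are $1+\log_2k$ levels and $k$ calls at the last level, which gives $\tilde O(Fk)$ in total. □

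## 5. An exact algorithm for the minimum quadratic cost flow problem

To get a starting point, we enlarge (P) in the usual way. Let $\varphi^0=(b+c)/2$, and add a root node. Join the root to each node $i$ with $d_i=(A\varphi^0)_i\ne0$ by an *artificial* arc. This arc has bounds $0$ and $2|d_i|$, weight $0$ and linear cost $N2^{2L}+1$. Orient the artificial arcs so that the midpoints of all bounds form a flow, again denoted by $\varphi^0$. The new problem $(\mathrm P^+)$ has cost function $\gamma^+$ and at most $n=M+N$ arcs.

Suppose that (P) has an optimal flow $\varphi^*$. Then every feasible flow $\varphi$ of $(\mathrm P^+)$, with total artificial flow $f$, satisfies

$$\gamma^+(\varphi)\ge\gamma(\varphi^*)+f. \tag{7}$$

To see this, lower the artificial costs by 1, and let $\varphi'$ be optimal for these costs. If $\varphi'$ used an artificial arc, some conformal cycle of $\varphi^*-\varphi'$ would decrease two artificial flows. This cycle has at most $N-1$ other arcs, each of marginal cost at most $2^{2L+1}$ in absolute value. It would thus be an improving cycle, which is impossible. The optimal value for the lowered costs is therefore $\gamma(\varphi^*)$, and (7) follows.

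**Lemma 3.** *Let $0<\varepsilon<1$ with $\log(1/\varepsilon)=O(L+\log M)$. In $\tilde O(FL)$ bit operations one can compute a feasible flow $\varphi$ of $(\mathrm P^+)$ and potentials $\pi$ such that, on every arc,*

$$\rho_u(\varphi_u-b_u)\le\varepsilon,\qquad-\rho_u(c_u-\varphi_u)\le\varepsilon. \tag{8}$$

*Their components are binary fractions of $O(L+\log M)$ bits.*

**Proof.** Arcs with $b_u=c_u$ satisfy (8) and are left out of $\Gamma$. If no arc remains, we are done. Replace each other arc by a path made of:

- a forward diode, with data $x^-,y^-$;
- a backward diode, with data $x^+,y^+$;
- if $w_u>0$, a forward resistor with data $w_u,e$.

If there is no resistor, read $e=0$. We maintain the relations

$$x^-=\varphi_u-b_u,\qquad x^+=c_u-\varphi_u,\qquad\rho_u=y^--y^++e. \tag{9}$$

A move of $\Gamma$ induces a change of flow and of potentials in $(\mathrm P^+)$. If the flow on $u$ changes by $\xi$ and its tension by $\eta$, both sides of the last relation change by $w_u\xi-\eta$. Hence moves preserve (9).

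Start from $\varphi^0$ and $\pi=0$, and let $\rho^0$ be the corresponding reduced costs. Put $l_u=(c_u-b_u)/2$, and let $\mu_0$ be the least power of 2 which is at least $4\max_ul_u(1+|\rho_u^0|)$. Set

$$x^-=x^+=l_u,\qquad e=0,\qquad y^+=\lfloor\mu_0/l_u\rfloor,\qquad y^-=y^++\rho_u^0 .$$

This state $S$ satisfies (9), and $\operatorname{dev}_{\mu_0}(S)\le1/4$. Its entries and radii have $O(L+\log M)$ bits.

Choose a power of two $k=O(L+\log M)$ such that $\mu=2^{-k}\mu_0$ satisfies $\frac32\mu+2l_u\sqrt{\mu W}\le\varepsilon$ for all $u$. Run Algorithm 1 on $(S,\mu_0,k)$. Then compute the move $\Pi\hat z$ exactly, by $O(m)$ additions on numbers of $O(L+\log M)$ bits.

This move is at distance at most $m\delta_k$ from the move $z$ of Property 5. By Properties 1(i) and 2, the state $S+\Pi\hat z$ is $\mu$-centred. By (9), the corresponding flow is feasible, and

$$\rho_u(\varphi_u-b_u)\le x^-y^-+|e|x^-\le\varepsilon .$$

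The other inequality is symmetric. □

**Lemma 4.** *In $\tilde O(FL)$ bit operations one can either establish that* (P) *is infeasible, or compute an integer feasible flow $\psi$ and integer potentials whose reduced costs $\bar\rho$ have the following properties.*

(i) *$|\psi_u-\varphi_u^*|<2$ on every quadratic arc.*

(ii) *$\bar\rho_u\le W+1$ if $\psi_u>b_u$, and $\bar\rho_u\ge-(W+1)$ if $\psi_u<c_u$.*

(iii) *If $D=1$, every arc is in kilter.*

**Proof.** Apply Lemma 3 with $\varepsilon=(4nNW)^{-3}$, and round $\varphi$ to $\psi$ by Property 4.

Suppose that (P) is feasible, with optimum $\varphi^*$. By orthogonality and (8),

$$\gamma(\varphi^*)-\gamma^+(\varphi)=\sum\rho_u(\varphi_u^*-\varphi_u)+\tfrac12\sum w_u(\varphi_u^*-\varphi_u)^2\ge-n\varepsilon+\tfrac12\sum w_u(\varphi_u^*-\varphi_u)^2 .$$

Together with (7), this gives $f\le n\varepsilon<1/n$ and

$$|\varphi_u-\varphi_u^*|\le\sqrt{2n\varepsilon}\le\frac1{5nNW}\quad\text{on quadratic arcs.} \tag{10}$$

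So $\psi$ vanishes on the artificial arcs, and (i) holds. Conversely, if $\psi$ vanishes on the artificial arcs, then it is feasible for (P). This decides feasibility.

The $N$ potentials of the original nodes, taken modulo 1, leave a gap of length at least $1/N$ on the circle. Add a constant to them so that all fractional parts lie in $[0,1-1/N]$, and then round them down. Each tension changes by at most $1-1/N$.

If $\psi_u>b_u$, then $\varphi_u-b_u\ge1/n$ by Property 4. So $\rho_u\le n\varepsilon$ by (8), and

$$\bar\rho_u\le n\varepsilon+w_u|\psi_u-\varphi_u|+1-\frac1N\le W+1 .$$

If $D=1$, then (10) and Property 4 give $\psi_u=\varphi_u^*$ on quadratic arcs. The middle term is then at most $1/(5N)$, while $n\varepsilon\le1/(64N)$. Hence the integer $\bar\rho_u$ is less than 1, and so is at most 0. The case $\psi_u<c_u$ is symmetric. □

**Theorem 1.** *Let* (P) *be feasible, and let $K\ge1$ be an integer. In $\tilde O(F(L+K))$ bit operations one can compute a feasible flow whose cost is within $2^{-K}$ of the optimum, and which is within $2^{-K}$ of $\varphi_u^*$ on every quadratic arc.*

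**Proof.** Let $\lambda$ be the least power of 2 which is at least $2^{K+L+1}M(W+1)$. Apply Lemma 4 to $(\mathrm P_\lambda)$, and return $\psi/\lambda$. The bound on the flows follows from (i). By convexity and (ii), the optimality gap of $\psi$ in $(\mathrm P_\lambda)$ is at most

$$\sum\bar\rho_u(\psi_u-\lambda\varphi_u^*)\le(W+1)M\lambda2^{L+1}.$$

Division by $\lambda^2$ gives the bound on the cost. □

For the exact solution we need a bound on $D$.

**Lemma 5.** *If* (P) *is feasible, then $D\le\Delta$, where $\Delta=W^MM^N$.*

**Proof.** Let $\varphi^*$ be a vertex of the polytope of optimal flows. Let $E$ be the set of arcs on which it lies strictly between the bounds. Every cycle in $E$ contains a quadratic arc. Otherwise the cycle would have zero cost, by optimality, and $\varphi^*$ would not be a vertex.

Let $C$ be the totally unimodular matrix whose $\nu$ columns are the fundamental cycles of $[X,E]$ for some spanning forest. Then $|E|-\nu<N$. By Property 4, some integer flow $\psi$ agrees with $\varphi^*$ outside $E$, so $\varphi^*=\psi+Cv$ for some $v$. Optimality along the cycles of $E$ gives

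$$C^{\mathsf T}\operatorname{diag}(w)\,C\,v=-C^{\mathsf T}(\operatorname{diag}(w)\psi+a).$$

The matrix on the left is integer and positive definite, and the right-hand side is integer. Hence $D$ divides the determinant. By the Cauchy–Binet formula, this determinant is at most $\binom{|E|}{\nu}W^\nu\le M^NW^M$. □

**Algorithm 2.**

(a) Test feasibility by Lemma 4, and stop if (P) is infeasible. Set $\ell=L$.

(b) Apply Theorem 1 with $K=2\ell+2$. For each quadratic arc, find the last continued fraction convergent of the computed value with denominator at most $2^\ell$.

(c) Form the least common multiple $D'$ of these denominators, one arc at a time. If it exceeds $2^\ell$, go at once to (e).

(d) Apply Lemma 4 to $(\mathrm P_{D'})$. If all arcs are in kilter, divide the flow and the potentials by $D'$, return them and stop.

(e) Double $\ell$ and return to (b).

**Theorem 2.** *Algorithm 2 either reports that* (P) *is infeasible, in $\tilde O(FL)$ bit operations, or returns an optimal flow and optimal potentials with common denominator $D$, in*

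$$\tilde O\big(F(L+\log D)\big)$$

*bit operations. Hence* (P) *is solved exactly in an expected number*

$$\tilde O\big(M(L+\log D)\big)\ \le\ \tilde O\big(M(L+N+M\log W)\big)$$

*of bit operations, and deterministically with an extra factor $M^{o(1)}$.*

**Proof.** Any returned solution satisfies (1), so it is optimal. This implies that $D$ divides $D'$, so the algorithm cannot return a solution while $2^\ell<D$.

Suppose that $2^\ell\ge D$. Each $\varphi_u^*$ on a quadratic arc has denominator at most $2^\ell$, and lies within $2^{-2\ell-2}$ of the computed value. By Legendre's theorem it is a convergent of that value. It is the last one with denominator at most $2^\ell$, because any other fraction with such a denominator is farther from the computed value. Hence $D'=D$. The optimum of $(\mathrm P_D)$ is integer on the quadratic arcs, so step (d) succeeds by Lemma 4(iii).

One pass costs $\tilde O(F\ell)$, and the last value of $\ell$ is at most $\max\{L,2\log_2D\}$. Summing over the passes gives the first bound. The others follow from Section 3 and Lemma 5. □

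Algorithm 2 stores as many bits as it outputs. When all weights are positive, the part of the solution that determines the rest, namely the list of arcs at their bounds, can be found with much less storage.

**Theorem 3.** *Let* (P) *be feasible with all $w_u>0$, and put $B=2^L$. One can generate integer flows $\psi^0,\psi^1,\dots$, with entries at most $2B$ in absolute value, such that*

$$\Big|\varphi_u^*-\sum_{t=0}^{J}B^{-t}\psi_u^t\Big|<2B^{-J}\qquad(u\in U,\ J\ge0). \tag{11}$$

*Each flow costs $\tilde O(FL)$ bit operations, and the working storage is $\tilde O(FL)$ bits, independently of $J$. With the same storage, and in $\tilde O(F(L+\log\Delta))$ bit operations, one can determine which arcs are at each of their bounds, together with the exact flow on any one prescribed arc.*

**Proof.** Apply Lemma 4, obtaining $\psi^0=\psi$ and $\bar\rho$. Consider the problem with the same weights and with

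$$a'=B\bar\rho,\qquad b'=B(b-\psi),\qquad c'=B(c-\psi).$$

By orthogonality of flows and tensions, its unique optimum is $\xi^*=B(\varphi^*-\psi)$. We shorten its data without changing this optimum.

By Lemma 4(i), $|\xi_u^*|<2B$. So the bounds may be cut off at $\pm2B$.

Put $Z=B(W+1)$. If $\xi_u^*\ne0$, take a conformal cycle of $\xi^*$ through $u$, and let $\epsilon_v$ be the sign of $\xi_v^*$. Since the zero flow is feasible, the flow around this cycle can be reduced. Optimality then gives $\sum\epsilon_v(a_v'+w_v\xi_v^*)\le0$, and so $\sum\epsilon_va_v'\le0$. Each term of this sum is at least $-Z$, by Lemma 4(ii). Hence $|a_u'|\le NZ$. On every arc with $|a_u'|>NZ$ we may therefore set $a_u'=b_u'=c_u'=0$.

The new data are bounded by $NB(W+1)$, whatever the size of the previous $a,b,c$. Repeating the step with the same $B$ yields $\psi^1,\psi^2,\dots$ and (11). Only the current problem is kept, and the storage for a step is bounded by its running time. In the randomized case, we restart any small problem that exceeds twice its expected time bound.

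To test whether $\varphi_u^*=b_u$, maintain the integers $\nu_0=\psi_u^0-b_u$ and $\nu_{t+1}=B\nu_t+\psi_u^{t+1}$. By (11), $|\nu_t-B^t(\varphi_u^*-b_u)|<2$. If $\varphi_u^*=b_u$, then $|\nu_t|<2$ for all $t$. Otherwise $\varphi_u^*-b_u\ge1/\Delta$, and $\nu_t\ge2$ once $B^t\ge4\Delta$. We stop updating $\nu_t$ as soon as $|\nu_t|\ge2$, so $O(L)$ bits per arc suffice. Upper bounds are treated in the same way.

For the prescribed arc, keep its digits until $B^J>4\Delta^2$, and apply continued fractions. These digits occupy $O(L+\log\Delta)=\tilde O(ML)$ bits. □

## 6. Sharpness of the bound and conclusions

Since $N\le2M$, the worst case bound of Theorem 2 is $\tilde O(M(L+M\log(W+1)))$. As a function of $M$, $L$ and $W$, it is optimal up to polylogarithmic factors among algorithms that write every flow as a fraction.

**Property 6.** *For all sufficiently large $M$, and all $L\ge1$ and integers $1\le W\le2^L$, there is an instance of* (P) *whose unique optimal flow, written as fractions in binary, occupies $\Omega(M(L+M\log(W+1)))$ bits.*

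**Proof.** Put $p=\lfloor M/4\rfloor$, and take nodes $0,1,\dots,p$. Use the arcs $(i,i+1)$ of weight $W$ for $1\le i<p$, and the arcs $(i,0)$ of weight 1 for $1\le i\le p$. All these arcs have bounds $0$ and $1$ and no linear cost. Add an arc $(0,1)$ whose flow is fixed at 1.

First ignore the bounds $0$ and $1$, and let $v_i$ be the optimal flow on $(i,0)$. The optimality conditions read

$$v_i-v_{i+1}=W(v_{i+1}+\dots+v_p),\qquad v_1+\dots+v_p=1 .$$

All the $v_i$ have the sign of $v_p$, so they are positive and the bounds are satisfied. Moreover $v_i\ge(W+1)v_{i+1}$. Hence $0<v_i\le(W+1)^{1-i}$, and the denominator of $v_i$ is at least $(W+1)^{i-1}$. These denominators occupy $\Omega(M^2\log(W+1))$ bits in total.

Arrange the remaining $M-2p$ arcs in a separate cycle with flow fixed at $2^L$. They contribute $\Omega(ML)$ bits. □

As an application, consider the least squares adjustment of a $p\times p$ integer matrix to a nonnegative matrix with prescribed integer row and column sums. Here $W=1$, $N=O(p)$ and $M=O(p^2)$, so Theorem 2 gives the exact answer in $\tilde O(p^2(L+p))$ expected bit operations.

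The results are theoretical. The algorithm is not strongly polynomial, the exponents of $H$ have not been optimized, and no computational experiments have been made. Property 6 concerns only the length of the explicit solution. It leaves open whether a shorter answer, such as the list of arcs at their bounds, can be found in time subquadratic in $M$.
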